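# Limits of Network-Independent Incremental Passivity for Switched Grid-Forming Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Desai, He, Smith and Hug gave a decentralized gain condition under which an inverter with Hybrid-Angle Control (HAC) is passive about its setpoint at the DC and AC ports. Their model averages out the switching. This paper examines how much of the guarantee extends to the same circuit with ideal switches. First, for any controller with positive latency, incremental passivity at both ports near a trajectory forces the switching signal to ignore the measurements there. This holds for all circuit parameters and switching frequencies. Second, for any positive HAC gains and any integer carrier ratio $N\ge8$, some passive RLC link destabilizes two identical inverters, provided the shunt conductance $G$ is small and the DC capacitance is large. Neither quantity appears in the averaged condition. Third, for large DC capacitance, passivity about the setpoint survives at the AC port alone under an explicit condition. As $G\to0$, the largest admissible gain ratio has exact order $G^{1/4}$.

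**Index Terms:** Passivity, Inverter, Grid-Forming, Pulse-Width Modulation, Fundamental Limits

## I. Introduction

A passive device can be connected to any passive network without studying that network first. Miller et al. [1] obtained such a guarantee for the HAC scheme of [2]. Their condition holds whenever the ratio of the two HAC gains is small enough.

The proof in [1] replaces the Pulse-Width Modulation (PWM) waveform by its average. For a fixed circuit, this is justified when switching is fast enough [3]. A network-independent statement needs more, because the switching frequency is chosen before the network is known.

Several obstacles to inverter passivity are known. Grid-forming loops are typically non-passive at low frequencies [4], and control delay creates non-passive bands [5]. Peng et al. [6] give an obstruction for linear models of high relative degree, which does not apply to the capacitor ports of [1]. The closest work treats the modulator itself. Admittance models above the Nyquist frequency are developed in [7], [8], and Yang et al. [9] exhibit a sideband instability of paralleled inverters with asynchronous carriers. These are small-signal studies of particular control loops. To our knowledge, no earlier result shows that switching defeats every controller with latency, or every positive HAC gain.

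**Table I: Averaged and switched guarantees**

| Result | Model | Controller | Conclusion |
|---|---|---|---|
| [1] | Averaged | HAC, small gain ratio | Passive about the setpoint at both ports |
| Theorem 3.1 | Switched | Any, with latency | Locally incrementally passive at both ports only if locally open loop |
| Theorem 3.3 | Switched | HAC, any positive gains | Unstable on an RLC link ($N\ge8$, small $G$, large $C_{dc}$) |
| Theorem 3.4 | Switched | HAC | AC-passive about the setpoint up to gain ratio $\Theta(G^{1/4})$ (large $C_{dc}$) |

This paper proves the three theorems in Table I, which share one mechanism. A disturbance of size $a$ costs incremental energy of order $a^2$. If it moves a switching edge by order $a$, the resulting pulse has squared $L^2$ norm of order $|a|$. The environment can therefore recover more energy than it spent.

Two ideas are borrowed from robotics: testing a device against a worst-case passive environment [10], and asking how much physical loss a digital controller needs to remain passive [11].

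Section II introduces the model and the passivity notions. Section III proves the theorems. Section IV evaluates them on the data of [1], and Section V concludes.

## II. Preliminaries

### A. Switched Inverter Model and HAC

The circuit of [1], with $v,i\in\mathbb R^2$ in the $\alpha\beta$ frame, is

$$
\begin{aligned}
C_{dc}\dot v_{dc}&=-\tilde Gv_{dc}+i_s-m^\top i,\\
C\dot v&=-Gv+i-i_\ell,\\
L\dot i&=-Ri-v+m\,v_{dc}.
\end{aligned}\tag{1}
$$

All parameters are positive. The proportional DC-voltage control is absorbed into $\tilde G$ and the source current $i_s$.

Let $\psi(\theta)=[\cos\theta,\sin\theta]^\top$ and $e_p=\psi(2\pi p/3)$ for $p=0,1,2$, so that $\sum_pe_pe_p^\top=\frac32\mathrm{Id}$. An ideal two-level bridge has the switching signal

$$
m=b\sum_pq_pe_p,\qquad q_p\in\{-1,1\},\qquad b=1/\sqrt6.\tag{2}
$$

Thus $|m|\le2b<1$, and distinct values of $m$ are at least $2b$ apart.

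HAC has a DC-voltage setpoint $V>0$ and an angle setpoint $\theta^*(t)=\omega_0t+\theta_0$. The offset $\vartheta=\theta-\theta^*$ obeys

$$
\dot\vartheta=\eta(v_{dc}-V)-\gamma\sin(\vartheta/2),\qquad \eta,\gamma>0.\tag{3}
$$

The *gain ratio* is $g=\eta/\gamma$.

HAC drives the bridge through double-update sine-triangle PWM [12], with modulation index $M\in(0,1)$ and integer carrier ratio $N$. Put $T_0=2\pi/\omega_0$, $h=T_0/(2N)$, $t_k=kh$ and $\mathcal I_k=[t_k,t_{k+1})$. On $\mathcal I_k$, leg $q_p$ changes from $(-1)^k$ to $-(-1)^k$ at the *edge*

$$
t_{kp}=t_k+\tfrac h2\big(1+(-1)^kM\,e_p^\top\psi(\theta(t_k))\big).\tag{4}
$$

All edges lie in the central subinterval $\mathcal J_k\subset\mathcal I_k$ of length $Mh$. The mean of $m$ over $\mathcal I_k$ is $\mu\psi(\theta(t_k))$, where $\mu=\frac32bM$. The averaged model of [1] uses $m=\mu\psi(\theta)$.

A *setpoint trajectory* has $\bar v_{dc}\equiv V$ and $\bar\vartheta\equiv0$. In the switched model, its source current supplies the switching ripple. The proof of [1, Theorem 3.1] gives passivity of the averaged model about a setpoint trajectory with $|\bar i|\le I$. After its three free constants are optimized, the condition in that theorem reads

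$$
\tilde G>\frac{(\mu Vg)^2}{R}+2\mu gI.\tag{5}
$$

Let $m^\vartheta$ be the $T_0$-periodic PWM waveform for a constant offset $\vartheta$, and let $\bar m=m^0$. Its derivative at $\vartheta=0$ is an impulse train $m'$, whose mass at $t_{kp}$ is

$$
d_{kp}=bhM\,e_pe_p^\top\psi'(\theta^*(t_k)).\tag{6}
$$

For periodic signals, $\langle\cdot,\cdot\rangle$ denotes the mean of the inner product over one period.

### B. Incremental Passivity

The port voltage is $w=(v_{dc},v)$ and the port current is $u=(i_s,-i_\ell)$. Any absolutely continuous $w$ with the correct initial value can be imposed: solve the third equation of (1) and read $u$ from the other two. The prefix $\delta$ denotes the difference between two trajectories.

**Definition 2.1.** A controller has *latency* $\Delta>0$ if $m$ on $[0,\Delta]$ is fixed by the initial state, and $m$ on $[0,t+\Delta]$ is determined by the voltages and currents on $[0,t]$.

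The signal $m$ need only be measurable. The controller may be discontinuous, time-varying and of unlimited memory. Solving (1) in steps of length $\Delta$ shows that $m$ on $[0,t+\Delta]$ is determined by $w$ on $[0,t]$.

**Definition 2.2.** Fix an initial state, a port voltage $\bar w$ on $[0,T_f]$, an integer $r\ge0$ and a radius $\varrho>0$. The associated *tube* is

$$
\mathcal W=\{\bar w+\tilde w:\ \tilde w\in C^\infty,\ \tilde w(0)=0,\ \|\tilde w\|_{C^r}<\varrho\}.
$$

The inverter is *incrementally passive on* $\mathcal W$ if all pairs in $\mathcal W$ satisfy

$$
\int_0^T\delta u^\top\delta w\,dt\ge0\qquad\text{for all }T\le T_f.\tag{7}
$$

Any nonnegative incremental storage function that vanishes on equal states implies (7).

**Definition 2.3.** The inverter is *AC-passive* about a setpoint trajectory if every trajectory with $i_s=\bar i_s$ satisfies

$$
-\int_0^T\delta v^\top\delta i_\ell\,dt\ge c\int_0^T\big(\delta v_{dc}^2+|\delta v|^2+|\delta i|^2\big)dt-\beta\qquad\text{for all }T.
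$$

Here $c\ge0$ is a constant, and $\beta$ depends only on the initial error and vanishes with it. The property is *strict* if $c>0$.

Suppose that strictly AC-passive inverters share a passive linear AC network, and that their setpoint trajectories solve the interconnection. Adding the inequalities shows that these errors are square integrable from every initial state.

### C. Large DC Capacitance

Put $\varepsilon=1/C_{dc}$. Consider HAC inverters with $T_0$-periodic sources, whose AC side is an exponentially stable linear circuit. Let $z$ collect the angle offsets and AC states. The period map has the form

$$
(v_{dc},z)\mapsto(v_{dc}+\varepsilon T_0f,\ \Phi),\tag{8}
$$

where $f$ is the mean current into the DC capacitors.

The maps $f$ and $\Phi$ are $C^1$ in the state, in $\varepsilon$ (including $\varepsilon=0$), and in any parameter entering the sources affinely. Indeed, the edges (4) are smooth in $\theta(t_k)$. The vector field is affine in the $q_p$, so its jump at one edge does not depend on the other legs.

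At $\varepsilon=0$ the DC voltages are frozen. If $|g(v_{dc}-V)|<1$, then $z$ has an exponentially stable periodic motion with $\vartheta=2\arcsin(g(v_{dc}-V))$. Let $F$ be the value of $f$ on this *frozen motion*.

**Lemma 2.4.** For one inverter, let a scalar $c$ enter the sources affinely. Suppose that $F=0$ and $\partial_cF\ne0$ at $(v_{dc},c)=(v_0,c_0)$. For all large $C_{dc}$, some value of $c$ yields a periodic solution with $v_{dc}(0)=v_0$. As $C_{dc}\to\infty$, this value tends to $c_0$ and the solution tends uniformly to the frozen motion.

*Proof.* Apply the implicit function theorem to $f=0$ and $\Phi=z$, with unknowns $(c,z)$. The block $\mathrm{Id}-\Phi_z$ is invertible, and its Schur complement is $\partial_cF$. ∎

## III. Incremental Passivity of the Switched Inverter

### A. Passivity at Both Ports

The first result applies to every controller with latency.

**Theorem 3.1.** Let the inverter (1), (2) have a controller with positive latency. It is incrementally passive on a tube $\mathcal W$ if and only if all $w\in\mathcal W$ produce the same $m$ almost everywhere.

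*Proof.* If $m$ is common to all trajectories, the energy in the increment $\frac12(C_{dc}\delta v_{dc}^2+C|\delta v|^2+L|\delta i|^2)$ is a storage function, as in [13].

Conversely, assume (7). Suppose that $m$ on $[0,T]$ is the same throughout $\mathcal W$, which is true for $T=\Delta$. We extend this to $J=(T,\min\{T+\Delta/2,T_f\})$, and the theorem follows by induction. On $J$, the signal $m$ is determined by $w$ on $[0,T-\Delta/2]$.

Fix $w^0\in\mathcal W$. Let $\chi$ be smooth, equal to $1$ on $[0,T-\Delta/2]$ and to $0$ on $[T,\infty)$. Take a scalar $\phi\in C_c^\infty(J)$ with $\|\phi\|_{L^2}=1$. For $w^1\in\mathcal W$, $a\in[0,1]$, $c\in\mathbb R^2$ and $\lambda\in\mathbb R$, define

$$
w_{a,c,\lambda}=w^0+a\chi(w^1-w^0)+\Big(\lambda\phi,\ -\big(R+L\tfrac d{dt}\big)(1-\chi)c\Big).
$$

These voltages lie in $\mathcal W$ if $w^1$ is $C^r$-close to $w^0$, $|c|\le c_0$ and $|\lambda|\le\lambda_0$. Only $\lambda_0$ depends on $\phi$.

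On $J$, the switching signal depends on $a$ alone. Call it $m_a$, and note that $m_0$ and $m_1$ are the signals of $w^0$ and $w^1$. By linearity, the current on $J$ is $i_a+c+\lambda\xi_a$. Here $i_a$ is the current for $c=0$ and $\lambda=0$, while $L\dot\xi_a+R\xi_a=m_a\phi$ and $\xi_a(T)=0$. In particular $\|\xi_a\|_{L^2}\le1/R$.

Compare $w_{a,c,\lambda}$ with $w_{a',c,0}$. On $[0,T]$ their difference obeys a fixed linear system. The supply there is $E(a-a')^2$, with $E$ independent of $a,a',c,\phi$. On $J$ we have $\delta v=0$ and $\delta v_{dc}=\lambda\phi$. Hence (7) gives

$$
0\le E(a-a')^2+\Big(\tilde G+\frac1R\Big)\lambda^2+\lambda\int_J\phi\,\big[m_a^\top(i_a+c)-m_{a'}^\top(i_{a'}+c)\big]dt.\tag{9}
$$

Take $\lambda=\pm|a-a'|$. The integral then has modulus at most $K|a-a'|$, with $K=E+\tilde G+1/R$. This holds for $|a-a'|\le\lambda_0$, and therefore for all $a,a'$ by the triangle inequality.

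Subtract the case $c=0$, take the supremum over $\phi$, and use two orthogonal vectors $c$ of length $c_0$. The result is

$$
\|m_a-m_{a'}\|_{L^2(J)}\le K'|a-a'|.
$$

So $m_a$ and $m_{a'}$ differ on a set of measure at most $(K'|a-a'|/2b)^2$. Dividing $[0,1]$ into $n$ equal steps shows that $m_0$ and $m_1$ differ on a set of measure at most $(K'/2b)^2/n$. Thus $m_0=m_1$ almost everywhere.

The switching signal on $J$ is therefore locally constant on the convex set $\mathcal W$, and hence constant. ∎

For HAC, passivity fails even when one trajectory is pinned at the setpoint, as it is in the proof in [1].

**Corollary 3.2.** Switched HAC is not incrementally passive on any tube with $T_f\ge2h$. Moreover, suppose a setpoint trajectory has an edge $t_{kp}$ with $k\ge1$, shared with no other leg, at which $d_{kp}^\top\bar i(t_{kp})\ne0$. Then some trajectory from the same initial state violates (7) relative to it.

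*Proof.* The modulator (4) has latency $(1-M)h/2$. A small positive bump of $v_{dc}$ inside $\mathcal I_0$ changes $\theta(t_1)$, and so changes $m$. Theorem 3.1 gives the first claim.

For the second, add $a$ times a positive bump to $v_{dc}$ inside $\mathcal I_{k-1}$. If (7) held, then (9) would hold with $J=(t_k,t_{k+1})$, $a'=0$ and $c=0$. This gives $\|m_a^\top i_a-\bar m^\top\bar i\|_{L^2(J)}=O(|a|)$.

However, $i_a-\bar i=O(|a|)$ uniformly, while $(m_a-\bar m)^\top\bar i$ is bounded away from zero on an interval whose length has exact order $|a|$. The norm is thus at least of order $|a|^{1/2}$, a contradiction. ∎

*Remark 1.* Theorem 3.1 extends to any finite set of switch values. It does not cover instantaneous analog comparators.

### B. Instability on a Passive Network

Loss of passivity does not by itself imply instability on a time-invariant AC network. The next theorem constructs such a network.

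**Theorem 3.3.** Fix positive $\eta,\gamma,V,\tilde G,R,L,C$, an index $M\in(0,1)$ and a carrier ratio $N\ge8$. There is $G_0>0$ such that, for each $G\in(0,G_0)$, a finite balanced RLC link has the following property. Join two identical, otherwise unloaded inverters (1)–(4) by this link, with equal setpoints and synchronized carriers. For all large $C_{dc}$ and a suitable constant $i_s$, the pair has a periodic operating point such that:

1. $v_{dc}\to V$ and $\vartheta\to0$ uniformly as $C_{dc}\to\infty$;
2. one Floquet multiplier is real and larger than $1$, so the operating point is unstable.

By [1], the averaged model is stable on the same link whenever (5) holds.

*Proof.* **Step 1: reduction to a sign.** Let $\mathcal N$ be a finite set of positive integers. In each phase, the link is a series chain of parallel RLC tanks with total impedance $2Z$, where

$$
Z(s)=\sum_{n\in\mathcal N}\Big(G_n+sC_t+\frac1{sL_n}\Big)^{-1},\qquad G_n,C_t,L_n>0.
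$$

The AC circuit is exponentially stable. On a motion without dissipation, the filter currents and all capacitor voltages vanish. The link current then vanishes, and so do the tank inductor currents.

On symmetric solutions the link carries no current. Lemma 2.4, applied to one unloaded inverter with $c=i_s$ and $v_0=V$, gives the operating point and property 1. Let $\bar i$ be the current of the frozen motion. It is independent of the link and continuous in $G\ge0$.

An antisymmetric bridge voltage sees the admittance

$$
Y(s)=\Big[R+sL+\big(G+sC+1/Z(s)\big)^{-1}\Big]^{-1}.
$$

Freeze the two DC voltages at $V\pm x$, so that the offsets are $\pm2gx+o(x)$. Let $\sigma$ be the derivative at $x=0$ of the mean current $F$ into the first capacitor. Then

$$
\begin{aligned}
\sigma&=-\tilde G-2g\langle m',\bar i\rangle-\langle\bar m,Y(\bar m+2gVm')\rangle\\
&=-\tilde G-2g\langle m',\bar i\rangle-2\sum_{n\ge1}\operatorname{Re}\big(\alpha_nY(jn\omega_0)\big).
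\end{aligned}\tag{10}
$$

Here $\alpha_n=\hat m_n^H(\hat m_n+2gV\hat m_n')$, and $\hat m_n,\hat m_n'\in\mathbb C^2$ are the Fourier coefficients of $\bar m$ and $m'$. There is no term for $n=0$ because $\bar m$ has zero mean. The series converges absolutely, since $\hat m_n$ and $Y(jn\omega_0)$ are $O(1/n)$ and $\hat m_n'$ is bounded.

The derivative of (8) at the operating point commutes with exchanging the inverters. Let $A$ be its restriction to antisymmetric perturbations. In terms of the restricted blocks,

$$
\det(\mathrm{Id}-A)=-\varepsilon T_0\det(\mathrm{Id}-\Phi_z)\,\big[f_{v_{dc}}+f_z(\mathrm{Id}-\Phi_z)^{-1}\Phi_{v_{dc}}\big].
$$

As $\varepsilon\to0$, the bracket tends to $\sigma$. Also $\det(\mathrm{Id}-\Phi_z)>0$, by stability of the frozen motion. If $\sigma>0$, then $\det(\mathrm{Id}-A)<0$ for small $\varepsilon$, which gives property 2.

**Step 2: tuning the link.** The set $\operatorname{Re}(1/y)>R$ is the open disk with center and radius $1/(2R)$. The infimum of $2\operatorname{Re}(\alpha_ny)$ on it is $(\operatorname{Re}\alpha_n-|\alpha_n|)/R$. With $\bar i$ evaluated at $G=0$, define

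$$
\sigma_{\mathcal N}=-\tilde G-2g\langle m',\bar i\rangle+\sum_{n\in\mathcal N}\frac{|\alpha_n|-\operatorname{Re}\alpha_n}{R}-2\sum_{n\ge1,\ n\notin\mathcal N}\operatorname{Re}\frac{\alpha_n}{R+jn\omega_0L}.\tag{11}
$$

Suppose that $\sigma_{\mathcal N}>0$. For $n\in\mathcal N$, choose $y_n$ in the disk nearly attaining the infimum. The number $\tilde y_n=(1/y_n-R-jn\omega_0L)^{-1}$ has positive real part. For $G<\min_n\operatorname{Re}\tilde y_n$ and large $C_t$, define positive $G_n$ and $L_n$ by

$$
G+G_n=\operatorname{Re}\tilde y_n,\qquad n\omega_0(C+C_t)-\frac1{n\omega_0L_n}=\operatorname{Im}\tilde y_n.
$$

At a harmonic $l\ne n$, tank $n$ has susceptance $\omega_0C_t(l-n^2/l)+O(1)$. Hence $Y(jn\omega_0)\to y_n$ for $n\in\mathcal N$ as $C_t\to\infty$.

For $l\notin\mathcal N$, we have $Z(jl\omega_0)=O(1/(lC_t))$ uniformly. Thus $1/Y(jl\omega_0)-(R+jl\omega_0L)\to0$ uniformly in these $l$. By dominated convergence, (10) is as close to $\sigma_{\mathcal N}$ as desired once the $y_n$ are chosen well, $G$ is small and $C_t$ is large.

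It remains to find $\mathcal N$ with $\sigma_{\mathcal N}>0$. The last sum in (11) is bounded independently of $\mathcal N$. It therefore suffices to prove

$$
\sum_{n\ge1}\big(|\alpha_n|-\operatorname{Re}\alpha_n\big)=\infty.\tag{12}
$$

**Step 3: divergence.** Both $d\bar m/dt$ and $m'$ have finitely many real impulses per period. Consequently

$$
\hat m_n^H\hat m_n'=\frac jnP_n,\qquad P_n=\sum_lp_le^{jn\varphi_l},
$$

with finitely many real $p_l$ and distinct $\varphi_l\in[0,2\pi)$.

We check that $P_1\ne0$. In $\hat m_1$ and $\hat m_1'$, replace $e^{-j\omega_0t}$ on each $\mathcal I_k$ by its midpoint value. This gives vectors $u_1$ and $ju_1$ with $|u_1|=\mu/\sqrt2$. Each of $\bar m$ and $m'$ has absolute mass at most $2bhM=\frac43\mu h$ on $\mathcal I_k$. Both replacement errors are thus at most $2\pi\mu/(3N)$, which is below $0.4|u_1|$ for $N\ge8$. It follows that $|P_1|\ge(1-0.8-0.16)|u_1|^2>0$, so some $p_l$ is nonzero.

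By Dirichlet's test, $\sum_n\operatorname{Re}(jP_n/n)=-\sum_lp_l\sum_n\sin(n\varphi_l)/n$ converges. The same test, applied to the cross terms of $|P_n|^2$, gives

$$
\sum_{n\le n_0}\frac{|P_n|}n\ge\frac1{\sum_l|p_l|}\sum_{n\le n_0}\frac{|P_n|^2}n=\frac{\sum_lp_l^2}{\sum_l|p_l|}\log n_0+O(1).
$$

Since $\alpha_n=2gV\,jP_n/n+O(n^{-2})$ and $g>0$, this proves (12). ∎

*Remark 2.* The link is tuned to the carrier, which is why fast switching does not help. The lower bound in Step 3 grows only logarithmically, so small gains may require an enormous number of tanks. Three tanks suffice for the certified gains considered in Section IV.

### C. Passivity at the AC Port

The shunt conductance makes short current spikes costly, and this restores passivity at the AC port. Define

$$
\tau=L\sqrt{G/R},\qquad \Gamma_M(y)=y\,\frac{\cosh y+\cosh My}{2\sinh y},\qquad \rho=\frac{R\tilde G}{\mu^2},
$$

and put $\Gamma=\Gamma_M(h/\tau)$ and $g_h=g\sqrt{\Gamma_0(\gamma h/2)}$. The size of a continuous vector signal $f$ near the edges is measured by

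$$
[f]_k^2=\tfrac23\sum_p\max_{\mathcal J_k}(e_p^\top f)^2.
$$

For constant $f$, this equals $|f|^2$.

**Theorem 3.4.** Consider the inverter (1)–(4).

(a) Suppose that

$$
\tilde G>\Gamma\frac{(\mu Vg_h)^2}{R}+2\mu g_h\Big(I+V\sqrt{\Gamma G/R}\Big).\tag{13}
$$

For all large $C_{dc}$, the inverter is strictly AC-passive about every setpoint trajectory with $\sup_k[\bar i]_k\le I$.

(b) Fix $\Lambda>1$ and the waveforms $(\bar v,\bar i)$ of a $T_0$-periodic setpoint trajectory. There is $G_0>0$, independent of the gains, with the following property. If $G<G_0$ and

$$
\frac h{3\tau}\frac{(\mu Vg)^2}{R}\ge\Lambda\,\tilde G(1+\rho),\tag{14}
$$

then for all large $C_{dc}$ the inverter is not AC-passive about that trajectory.

*Proof of (a).* Write $x=\delta v_{dc}$ and $s=\sin(\vartheta/2)$. The errors satisfy

$$
\begin{aligned}
C_{dc}\dot x&=-\tilde Gx-m^\top\delta i-\delta m^\top\bar i,\\
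L\tfrac d{dt}\delta i&=-R\,\delta i-\delta v+mx+V\delta m,\\
\dot\vartheta&=\eta x-\gamma s.
\end{aligned}\tag{15}
$$

Norms are those of $L^2[0,T]$. The letter $\beta$ denotes varying constants that depend on the trajectory only through its initial error, and vanish with it.

The AC supply is at least $\mathcal S-\beta$, where $\mathcal S=\int_0^T(G|\delta v|^2-\delta v^\top\delta i)\,dt$. Regard $\delta v$ as the input of (15). Extending it by zero leaves $\mathcal S$ unchanged, so we may assume that $T$ is a multiple of $h$.

Define $\zeta$ by $R\zeta-L\dot\zeta=\delta v-mx$ and $\zeta(T)=0$. Differentiation using (15) gives

$$
-\delta v^\top\delta i=\tilde Gx^2+R|\zeta|^2+\delta m^\top(x\bar i-V\zeta)+\frac d{dt}\Big[\frac{C_{dc}}2x^2+L\zeta^\top\delta i-\frac L2|\zeta|^2\Big].
$$

The bracket is nonnegative at $T$. At time $0$ it is at most $\frac12(C_{dc}x^2+L|\delta i|^2)$. With $D^2=G\|\delta v\|^2+R\|\zeta\|^2$, we obtain

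$$
\mathcal S\ge\tilde G\|x\|^2+D^2+\int_0^T\delta m^\top(x\bar i-V\zeta)\,dt-\beta.\tag{16}
$$

Two inequalities control the integral. On $\mathcal I_k$, the signal $\delta q_p$ is a pulse of height $\pm2$ inside $\mathcal J_k$. Its width is $\frac12hM|e_p^\top\delta\psi(t_k)|$, and $|\delta\psi|=2|s|$. Cauchy–Schwarz over $p$ gives

$$
\int_{\mathcal I_k}|\delta m^\top f|\,dt\le2\mu h\,|s(t_k)|\,[f]_k.\tag{17}
$$

Next, for a scalar $f$ on $[0,h]$ and $|t-h/2|\le Mh/2$,

$$
hf(t)^2\le\Gamma_M(h/\tau)\int_0^h(f^2+\tau^2\dot f^2).\tag{18}
$$

This is Cauchy–Schwarz with the Neumann Green's function of $1-\tau^2d^2/dt^2$. Its diagonal value is $\cosh(t/\tau)\cosh((h-t)/\tau)/(\tau\sinh(h/\tau))$.

*Angle samples.* Let $S^2=h\sum_{t_k<T}s(t_k)^2$. Squaring the last equation of (15) gives

$$
\eta^2x^2=\dot\vartheta^2+\gamma^2s^2+4\gamma\tfrac d{dt}\big(1-\cos(\vartheta/2)\big).
$$

Since $\dot\vartheta^2\ge4\dot s^2$, we have $\|s\|^2+(2/\gamma)^2\|\dot s\|^2\le g^2\|x\|^2+\beta$. Apply (18), with $M=0$ and $2/\gamma$ in place of $\tau$, on the intervals centered at the $t_k\in(0,T)$. This yields

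$$
S\le g_h\|x\|+\beta.\tag{19}
$$

*AC term.* Expanding $\|R\zeta-L\dot\zeta\|^2$ and using $\zeta(T)=0$ gives $L\|\dot\zeta\|\le\|\delta v\|+\|x\|$. Since $R\tau^2=GL^2$, inequalities (17) and (18) give

$$
\int_0^T|\delta m^\top\zeta|\le2\mu S\sqrt\Gamma\big(\|\zeta\|^2+\tau^2\|\dot\zeta\|^2\big)^{1/2}\le2\mu S\sqrt{\Gamma/R}\,\big(D+\sqrt G\|x\|\big).\tag{20}
$$

*DC term.* Let $X^2=h\sum_{t_k<T}\sup_{\mathcal I_k}x^2$. By (17), $\int_0^T|x\,\delta m^\top\bar i|\le2\mu ISX$. On each $\mathcal I_k$, the supremum of $|x|$ is at most its root mean square plus $\int_{\mathcal I_k}|\dot x|$. Therefore

$$
X\le\|x\|+\frac h{C_{dc}}\big(\tilde G\|x\|+\|\delta i\|+2\mu IS\big).
$$

We also have $\int_{\mathcal I_k}|\delta m|\le\frac83\mu h|s(t_k)|$. Young's convolution inequality, applied to the stable second equation of (15), then gives

$$
\|\delta i\|\le(\|\delta v\|+\|x\|)/R+K_1S+\beta.\tag{21}
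$$

Hence $X\le\|x\|+K_2(h/C_{dc})(\|x\|+D)+\beta$. The constants $K_i$ do not depend on $C_{dc}$, on $T$ or on the trajectories, and they stay bounded as $h\to0$.

Substituting these bounds into (16) gives

$$
\begin{aligned}
\mathcal S\ge{}&\Big[\tilde G-2\mu g_h\big(I+V\sqrt{\Gamma G/R}\big)\Big]\|x\|^2-2\mu Vg_h\sqrt{\Gamma/R}\,\|x\|D+D^2\\
&-K_3\frac h{C_{dc}}\big(\|x\|^2+D^2\big)-\beta\big(1+\|x\|+D\big).
\end{aligned}
$$

The first line is a positive definite form in $(\|x\|,D)$ by (13). For large $C_{dc}$ it absorbs the second line, up to a constant $\beta$. Finally, (19) and (21) supply the term in $\|\delta i\|^2$. ∎

*Proof of (b).* We construct a periodic solution with negative mean supply. Norms now denote root mean squares over one period. Let $Y_f=(R+L\frac d{dt})^{-1}$ act on periodic signals.

Freeze $v_{dc}=V+a$ and impose $\delta v=a\nu$, with $\nu$ periodic. As $a\to0$, the ratio $\delta i/a$ tends in $L^2$ to $\xi=Y_f(\bar m+2gVm'-\nu)$. The mean capacitor current is $-aB(\nu)+o(a)$ and the mean supply is $a^2Q(\nu)+o(a^2)$, where

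$$
B(\nu)=\tilde G+\langle\bar m,\xi\rangle+2g\langle m',\bar i\rangle,\qquad Q(\nu)=G\|\nu\|^2-\langle\nu,\xi\rangle.
$$

It suffices to find $\nu\in L^2$ with $B(\nu)=0$ and $Q(\nu)<0$. Both functionals are continuous, and $B$ is affine and nonconstant, so $\nu$ may then be taken smooth. Add $c\nu_1$ to it, where $\nu_1$ is smooth and $\langle\bar m,Y_f\nu_1\rangle\ne0$. For small $a\ne0$, a small $c$ gives $F=0$, $\partial_cF\ne0$ and negative mean supply. Lemma 2.4 continues this motion to large finite $C_{dc}$. The supply integral then tends to $-\infty$, contrary to Definition 2.3.

Take $\nu=\bar m+R\zeta-L\dot\zeta$ with $\zeta$ periodic. Then $\xi=2gVY_fm'-U\zeta$, where $U=Y_f(R-L\frac d{dt})$ is unitary. The constraint $B=0$ becomes

$$
\langle U^*\bar m,\zeta\rangle=\tilde G+2g\big(V\langle\bar m,Y_fm'\rangle+\langle m',\bar i\rangle\big).\tag{22}
$$

Under this constraint, integration by parts gives

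$$
Q=\tilde G+G\|\nu\|^2+R\|\zeta\|^2+2g\langle m',\bar i-V\zeta\rangle.\tag{23}
$$

On each $\mathcal I_k$, the signal $\bar m$ is nonconstant and its mean has length $\mu$. Thus $\|\bar m\|>\mu$, and there is a smooth $\zeta_0$ with $\langle U^*\bar m,\zeta_0\rangle=1$ and $\|\zeta_0\|\le1/\mu$. Place a spike at every edge by setting

$$
\zeta_1(t)=\tau^{-1/2}\sum_{k\in\mathbb Z}\sum_pd_{kp}\,e^{-|t-t_{kp}|/\tau}.
$$

Let $W$ be the sum of the squared masses of $m'$ over one period, divided by $T_0$. As $\tau\to0$, the function $\zeta_1$ tends weakly to zero in $L^2$, while

$$
\|\zeta_1\|^2\to W,\qquad \tau^2\|\dot\zeta_1\|^2\to W,\qquad \sqrt\tau\,\langle m',\zeta_1\rangle\to W.
$$

By (6), $\sum_p|d_{kp}|^2=\frac23\mu^2h^2$. If the edges of legs $p$ and $p'$ coincide, then $e_p^\top\psi'=-e_{p'}^\top\psi'$. Since $e_p^\top e_{p'}=-\frac12$, this gives $d_{kp}^\top d_{kp'}\ge0$. Hence $W\ge\frac23\mu^2h$.

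Choose $\zeta=\kappa\zeta_0+\lambda\zeta_1$, with $\lambda=gV/(2R\sqrt\tau)$ and $\kappa$ determined by (22). All error terms below refer to $G\to0$ and are uniform in $g$. We have $g=o(\lambda)$, and so $\kappa=\tilde G+o(\lambda)$.

Up to $o(1+\lambda^2)$, the last three terms of (23) are respectively

$$
RW\lambda^2,\qquad R\tilde G^2\|\zeta_0\|^2+RW\lambda^2,\qquad -4RW\lambda^2.
$$

Therefore

$$
Q\le\tilde G(1+\rho)-2RW\lambda^2+o(1+\lambda^2),\qquad 2RW\lambda^2\ge\frac h{3\tau}\frac{(\mu Vg)^2}R.
$$

By (14), $Q<0$ for small $G$. ∎

*Remark 3.* Let $f_s=1/(2h)$ be the switching frequency, and put

$$
g_c=\frac{\sqrt{2\tilde GLf_s}}{\mu V}\,(RG)^{1/4}.
$$

Fix $h$ and $\gamma$, and let $G\to0$. Then $\Gamma\sim h/(2\tau)$. For large $C_{dc}$, AC-passivity therefore holds up to $g\sim\sqrt{2/\Gamma_0(\gamma h/2)}\,g_c$ and fails beyond $g\sim\sqrt{3(1+\rho)}\,g_c$.

*Remark 4.* In part (a), $G$ may be replaced by any smaller positive number, because $\mathcal S$ is increasing in $G$. Also $\Gamma\to1$ and $g_h\to g$ as $h\to0$. Thus, for fixed $G>0$ and $C_{dc}$, condition (5) with $\sup_k[\bar i]_k\le I$ does give AC-passivity at high enough switching frequency. The required frequency cannot be chosen independently of $G$.

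## IV. Numerical Example

Inverter 3 of [1, Table II] has $\tilde G\approx1.008\times10^4$ S, $R\approx6.20\,\mu\Omega$ and $V=1130$ V. Its nominal voltages correspond to $\mu\approx0.611$ and $M\approx0.997$, so $\rho\approx0.168$. At rated current, (5) certifies every gain ratio with $gV\le0.40$. The two bounds in Remark 3 differ by a factor of about $1.32$ when $\gamma h$ is small.

We evaluate (11) for the three tanks $\mathcal N=\{1,N-2,N+2\}$ as $N\to\infty$. In this limit, the two sidebands have amplitude $A_2\mu$ and their phases move by $\pm2\vartheta$ [12]. Here

$$
A_2=\frac{4J_2(\pi M/2)}{\pi M}\approx0.317,
$$

and $J_2$ is a Bessel function.

The last sum in (11) tends to zero, because the filtered ripple is uniformly $O(h)$ and $m'$ has bounded mass. The no-load current of about $0.05$ p.u. contributes less than $10^{-4}$ to $R\sigma_{\mathcal N}/\mu^2$. Up to this contribution,

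$$
\frac{R\sigma_{\mathcal N}}{\mu^2}\to-\rho+\frac{\sqrt{1+4(gV)^2}-1}{2}+A_2^2\Big(\sqrt{1+16(gV)^2}-1\Big).
$$

At $gV=0.38$, the three terms are approximately $-0.168$, $0.128$ and $0.083$. The averaged model sees only the first two, and the sidebands reverse the sign.

The limit is positive throughout $0.34\le gV\le0.40$. These certified gains are thus destabilized by three tanks per phase at every sufficiently large carrier ratio, once $G$ is small and $C_{dc}$ is large.

The gain simulated in [1], $gV\approx0.011$, is far below this range. We do not claim that it is at risk on a realistic grid.

## V. Conclusion

With ideal switches, incremental passivity at both ports cannot be achieved by any feedback that has latency. For HAC, no choice of positive gains and integer carrier ratio $N\ge8$ guarantees stability on all passive networks uniformly in $G$ and $C_{dc}$. For large DC capacitance, passivity about the setpoint remains available at the AC port, up to a gain ratio of order $(RG)^{1/4}\sqrt{\tilde GLf_s}/(\mu V)$ as $G\to0$.

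These results use the frequency-independent losses of [1]. Finite rise times and capacitor series resistance would attenuate the short pulses used in the proofs. It remains open how much passivity they restore, and what the exact constant in Remark 3 is.
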